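# A short variational analysis of iterated Tikhonov regularization in general form

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A$ and $L$ be real matrices whose null spaces intersect trivially. Buccini, Donatelli, and Reichel showed that iterated Tikhonov regularization with regularization matrix $L$, started at zero, converges when the reciprocals of the positive regularization parameters have an infinite sum. They also showed that, for attainable exact data, the discrepancy principle makes it a regularization method. This note proves both results by comparing each correction with two kinds of competitors in the minimization problem that defines it. The iteration is neither diagonalized nor transformed to standard form, and no earlier convergence theorem is used. One argument covers matrices of all shapes and both constant and varying parameters.

KEY WORDS: Discrete ill-posed problem; Iterated Tikhonov regularization; Discrepancy principle; Weighted pseudoinverse

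## 1. INTRODUCTION

Discretizing a linear inverse problem typically produces a least-squares problem

$$\min_{\mathbf x\in\mathbb R^{d_2}}\|A\mathbf x-\mathbf b^\delta\|,\qquad A\in\mathbb R^{d_1\times d_2},\quad \mathbf b^\delta\in\mathbb R^{d_1},\tag{1}$$

with an ill-conditioned and possibly rank-deficient matrix. The data differ from an unknown exact vector $\mathbf b$ by an error of known maximal size,

$$\mathbf b^\delta=\mathbf b+\mathbf e,\qquad \|\mathbf e\|\le\delta.\tag{2}$$

We use the Euclidean norm and the matrix norm it induces. The null space, range, transpose, and Moore–Penrose pseudoinverse of a matrix $M$ are written $\mathcal N(M)$, $\mathcal R(M)$, $M^t$, and $M^\dagger$.

Choose a regularization matrix $L\in\mathbb R^{d_3\times d_2}$ with

$$\mathcal N(A)\cap\mathcal N(L)=\{\mathbf 0\}\tag{3}$$

and regularization parameters with

$$\alpha_k>0,\qquad \sum_{k=0}^\infty\alpha_k^{-1}=\infty.\tag{4}$$

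The matrices $A^tA+\alpha_kL^tL$ are then positive definite. Starting from $\mathbf x_0=\mathbf 0$, the *iterated Tikhonov method* computes

$$\mathbf r_k=\mathbf b^\delta-A\mathbf x_k,\qquad \mathbf h_k=(A^tA+\alpha_kL^tL)^{-1}A^t\mathbf r_k,\qquad \mathbf x_{k+1}=\mathbf x_k+\mathbf h_k.\tag{5}$$

Condition (4) includes the *stationary* case $\alpha_k=\alpha>0$. For a fixed $\tau>1$, the *discrepancy principle* selects the first index $k$ with

$$\|\mathbf r_k\|<\tau\delta.\tag{6}$$

The theory for $L=I$ is classical; see [1, 2]. General $L$ was treated by Buccini, Donatelli, and Reichel [3], who proved convergence of (5) in their Theorems 3 and 8 and the regularization property in their Theorems 6 and 9. They use the generalized singular value decomposition (GSVD) to split the iterates into two sequences. One is shown to be constant. The other is identified with a standard-form iteration for an auxiliary matrix, to which the theory for $L=I$ applies. Rectangular matrices and varying parameters are handled afterwards. A shorter route is the familiar filter factor technique [4], which diagonalizes the whole iteration. It still rests on the GSVD, or on an equivalent simultaneous diagonalization theorem.

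One may also regard (5) as a proximal point method [5] with a semidefinite metric; see [6] for such methods. For $L=I$ and constant parameters, Maréchal and Rondepierre [7] deduce convergence from a general proximal point theorem and then identify the limit in an eigenvector basis.

Our purpose is to prove the theorems of [3] with no tool beyond the normal equations of a least-squares problem. The correction $\mathbf h_k$ minimizes a Tikhonov functional. Comparison with vectors that have the same image under $A$ identifies the limit, and comparison with one damped least-squares step proves convergence. Both ingredients have precedents. The limit is described by Eldén's weighted pseudoinverse [8]; see also [9]. Testing a proximal subproblem on the segment toward a minimizer is a standard device in convex optimization, used for instance by Nesterov [10]. The contribution of this note is the short proof that results from combining them.

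Section 2 describes the limit, Section 3 proves convergence and the regularization property, and Section 4 concludes.

## 2. LEAST-SQUARES SOLUTIONS OF MINIMAL SEMINORM

Let $P$ be the orthogonal projector onto $\mathcal R(A)$. The minimizers of $\|A\mathbf x-\mathbf y\|$ are the solutions of $A\mathbf x=P\mathbf y$. The facts in this section are known [8], and we include their proofs.

**Proposition 1**
Assume (3). There is a matrix $G$ such that, for every $\mathbf y\in\mathbb R^{d_1}$, the vector $G\mathbf y$ is the unique minimizer of $\|L\mathbf x\|$ subject to $A\mathbf x=P\mathbf y$. In particular,

$$AG=P,\qquad GP=G.\tag{7}$$

*Proof*
If $\mathcal N(A)=\{\mathbf 0\}$, take $G=A^\dagger$. Otherwise, let the columns of $W$ be a basis of $\mathcal N(A)$. The feasible vectors are $A^\dagger\mathbf y-W\mathbf c$ with $\mathbf c$ arbitrary. By (3), $LW$ has full column rank. Hence $\|LA^\dagger\mathbf y-LW\mathbf c\|$ has the unique minimizer $\mathbf c=(LW)^\dagger LA^\dagger\mathbf y$, which is linear in $\mathbf y$. The identities (7) say that $G\mathbf y$ is feasible and depends only on $P\mathbf y$. $\square$

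**Remark 2**
In [3], the limit for square matrices is written as $A^{(\dagger)}\mathbf b^\delta$, where

$$A=U\Sigma Y^t,\qquad L=V\Lambda Y^t,\qquad A^{(\dagger)}=Y^{-t}\Sigma^\dagger U^t,$$

with $U,V$ orthogonal, $\Sigma,\Lambda$ diagonal, and $Y$ invertible. We have $A^{(\dagger)}=G$. Indeed, for $\mathbf z=Y^t\mathbf x$,

$$\|A\mathbf x-\mathbf y\|=\|\Sigma\mathbf z-U^t\mathbf y\|,\qquad \|L\mathbf x\|=\|\Lambda\mathbf z\|.$$

Minimizing the first norm determines the entries $z_j$ with $\Sigma_{jj}\ne0$. Setting the other entries to zero then minimizes the second norm and gives $\mathbf z=\Sigma^\dagger U^t\mathbf y$. This remark serves only to match our statements with those of [3].

## 3. ITERATED TIKHONOV REGULARIZATION IN GENERAL FORM

The dimensions $d_1,d_2,d_3$ are arbitrary throughout this section.

### 3.1. Convergence analysis

**Theorem 3 (Convergence)**
Assume (3) and (4), and let $\mathbf x_0=\mathbf 0$. For every $\mathbf b^\delta\in\mathbb R^{d_1}$, the iterates (5) converge to the solution $G\mathbf b^\delta$ of (1). If $\mathbf b^\delta\in\mathcal R(A)$, then $AG\mathbf b^\delta=\mathbf b^\delta$.

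*Proof*
Put $\mathbf u_k=P\mathbf r_k$, so that $\mathbf u_{k+1}=\mathbf u_k-A\mathbf h_k$. Since $A^t\mathbf r_k=A^t\mathbf u_k$, the vector $\mathbf h_k$ solves the normal equations for, and hence minimizes,

$$J_k(\mathbf h)=\|\mathbf u_k-A\mathbf h\|^2+\alpha_k\|L\mathbf h\|^2.$$

First compare $\mathbf h_k$ with the vectors $\mathbf h$ for which $A\mathbf h=A\mathbf h_k$. The first term of $J_k$ is the same for all of them, so $\mathbf h_k$ minimizes $\|L\mathbf h\|$ among them. Thus $\mathbf h_k=GA\mathbf h_k$ by Proposition 1, and summation gives

$$\mathbf x_k=GA\mathbf x_k.\tag{8}$$

Next compare $\mathbf h_k$ with $\theta G\mathbf u_k$, where $\theta=1/(1+c\alpha_k)$ and $c>\|LG\|^2$ is fixed. Since $AG\mathbf u_k=\mathbf u_k$,

$$\|\mathbf u_{k+1}\|^2\le J_k(\mathbf h_k)\le J_k(\theta G\mathbf u_k)\le\bigl((1-\theta)^2+c\alpha_k\theta^2\bigr)\|\mathbf u_k\|^2=\frac{\|\mathbf u_k\|^2}{1+(c\alpha_k)^{-1}}.\tag{9}$$

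By (4), $\prod_{j<k}\bigl(1+(c\alpha_j)^{-1}\bigr)\ge c^{-1}\sum_{j<k}\alpha_j^{-1}\to\infty$. Hence $\mathbf u_k\to\mathbf 0$, and (8) and (7) yield

$$G\mathbf b^\delta-\mathbf x_k=G\mathbf r_k=G\mathbf u_k\to\mathbf 0.$$

The last assertion follows from $AG=P$. $\square$

### 3.2. The regularization property

With Theorem 3 and (8) in hand, the remaining steps are those of [3, Lemma 5 and Theorem 6].

**Theorem 4 (Regularization)**
Assume (3) and (4). Let $\mathbf x_0=\mathbf 0$, $\mathbf b\in\mathcal R(A)$, and $\tau>1$. For every $\delta>0$ and every $\mathbf b^\delta$ satisfying (2), the criterion (6) is met after finitely many steps, and the selected iterate $\mathbf x^\delta$ satisfies

$$\|G\mathbf b-\mathbf x^\delta\|\le(1+\tau)\|G\|\,\delta.$$

In particular, $\mathbf x^\delta\to G\mathbf b$ as $\delta\searrow0$. The same holds if $<$ is replaced by $\le$ in (6).

*Proof*
By Theorem 3, $\mathbf r_k\to(I-P)\mathbf b^\delta=(I-P)\mathbf e$. This vector has norm at most $\delta<\tau\delta$, so the iteration stops at a finite index $k$. At this index, (8) gives

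$$\|G\mathbf b-\mathbf x_k\|=\|G(\mathbf b-A\mathbf x_k)\|=\|G(\mathbf r_k-\mathbf e)\|\le\|G\|(\tau\delta+\delta).\qquad\square$$

### 3.3. Rectangular matrices and other initial vectors

By Remark 2, the two theorems above contain Theorems 3, 6, 8, and 9 of [3]. Two further remarks concern their scope.

**Remark 5**
Rectangular problems are reduced to square ones in [3, Subsection 3.2], and those reductions lead to the limit found here. Appending zero rows to $A$ and the data, appending zero rows to $L$, or replacing $L$ by its triangular QR factor changes neither $\|A\mathbf x-\mathbf b^\delta\|$ nor $\|L\mathbf x\|$. The iterates and their limit are therefore unchanged. If zero columns are appended to $A$, then $L$ must be extended too. The extension $\operatorname{diag}(L,I)$ preserves (3) and only appends zero entries to the iterates and their limit.

**Remark 6**
For an arbitrary $\mathbf x_0$, the vectors $\mathbf x_k-\mathbf x_0$ are the iterates started at zero for the data $\mathbf b^\delta-A\mathbf x_0$, and the residuals are the same. Both theorems therefore remain true when $(I-GA)\mathbf x_0$ is added to $G\mathbf b^\delta$ and $G\mathbf b$. In particular, the limit equals $G\mathbf b^\delta$ exactly when $\mathbf x_0=GA\mathbf x_0$. Theorem 8 of [3], which does not mention the initial vector, is thus to be read with the convention $\mathbf x_0=\mathbf 0$ adopted earlier in that paper.

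## 4. CONCLUSIONS

Under (3) and (4), the convergence and regularization theorems of [3] follow from the identity (8) and the inequality (9). Both come directly from the minimizing property of the correction. The argument needs no spectral decomposition, splitting of the iterates, auxiliary iteration, or reduction to square matrices. The finite-dimensional result for $L=I$, which is an input to the proof in [3], is obtained here as a special case.
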